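# Halving by Conditional Bounds: Set Covering in a Number of Cutting Rounds Logarithmic in the Number of Prime Covers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Balas derived disjunctions and set covering cuts from conditional bounds, and showed how to make them exclude one given non-improving cover. We strengthen this from one set to many. Take any list of sets whose reduced costs reach the gap between the upper bound and the dual bound. In polynomial time one can find a conditional bound whose disjunction has at most $n$ terms, $n$ being the number of variables, each of which excludes more than half of the list.

Consequently, a set covering inequality that holds for all improving covers and is violated by $\pi$ prime covers follows from $R=\lfloor\log_2(\pi+1)\rfloor$ rounds of these cuts, with at most $1+n+\dots+n^{R-1}$ cuts in all. With $\pi$ the total number of prime covers, the same bounds hold for proving optimality. When the number of rows is unrestricted, the fraction one half, the number of rounds and the exponent $R-1$ are best possible in the worst case. The last two remain so even if all clauses certified by linear programming are admitted. We also give bounds that discount expensive covers, and an algorithm that needs no advance knowledge of the prime covers.

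## Contents

1. Introduction
2. Conditional Bounds That Halve
3. Rounds of Cuts From Conditional Bounds
4. Sharpness of the Bounds
5. Algorithm
6. Numerical Example

References

## 1. Introduction

Our subject is the set covering problem

$$(SC)\qquad \min\{cx \mid Ax\ge e,\ x\in\{0,1\}^n\},$$

where $A$ is an $m\times n$ matrix of zeros and ones with no zero row, $e$ is a vector of ones, and $c>0$. Let $N=\{1,\dots,n\}$. We identify row $h$ with its support $N_h$, and a feasible solution, or *cover*, with its support. A cover is *prime* if it is minimal under inclusion. Given an upper bound $z_U$, a cover is *improving* if it costs less than $z_U$. For a vector $y$ we write $y(S)=\sum_{j\in S}y_j$.

Balas [3] showed that a conditional bound yields a disjunction satisfied by all improving covers, and from it an inequality $x(W)\ge1$. These cuts include those of Bellmore and Ratliff [6], and can be chosen to cut off one specified prime cover that is not improving. The method was developed in [4] and [5]. Conflict analysis [1] now derives more general clauses, with literals of both signs, from infeasible linear programs.

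Removing one cover at a time gives finite convergence, but little more, since each cut may create new prime covers. Induction on the size of the support shows that $n$ rounds suffice. The same bound is known for the Chvátal–Gomory closure of a polytope in the unit cube without integer points [7], and we know of no better general bound for Balas's cuts. The recent clause-cut algorithm of Engelhardt [10], which adds variables, has a convergence bound exponential in the number of feasible solutions. Dualization [11] lists all $\pi$ prime covers in time quasi-polynomial in $m+n+\pi$, but does not produce cuts.

In section 2 we prove the main result, for arbitrary pure integer programs. Suppose a list of sets is given, each of which could serve as the starting point of Balas's construction. Then there is a single conditional bound in which every term excludes more than half of them.

In section 3 we deduce that every valid set covering inequality violated by $\pi$ prime covers is reached in $\lfloor\log_2(\pi+1)\rfloor$ rounds. This number never exceeds $n$. The family of cuts thus reaches the strongest inequalities of its type, in Balas's sense of having the fewest positive coefficients. We also show that expensive prime covers can be discounted.

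Section 4 proves matching lower bounds, including bounds for all clauses certified by linear programming. Section 5 gives an algorithm, and section 6 an example.

The number $\pi$ is often exponential in $n$, and the instances of section 4 have many rows. Our sharpness statements therefore concern the parameters $n$ and $\pi$, not the input length. We report no computational tests.

Several of our tools are familiar. Lemma 2.3 is a statement about budgeted maximum coverage [14], proved with a pessimistic estimator in the manner of Raghavan [16]. The duality in Lemma 2.2 also underlies the AnyPrice share [2]. Bounding a recursion by halving a list is the idea of Littlestone's halving algorithm [15]. The use of half-integral points for lower bounds comes from Chvátal, Cook and Hartmann [9].

## 2. Conditional Bounds That Halve

In this section we work with the integer program

$$(P)\qquad \min\{cx\mid Ax\ge b,\ x\ge0,\ x\text{ integer}\},$$

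with arbitrary $A$ and $b$. Fix $u\ge0$ with $uA\le c$, put

$$s=c-uA,\qquad g=z_U-ub,$$

and assume $g>0$. Following [3], a *conditional bound* is given by nonempty sets $Q_1,\dots,Q_p\subseteq N$ and positive numbers $v_1,\dots,v_p$ such that

$$\sum_{i:\,j\in Q_i}v_i\le s_j\quad(j\in N),\qquad \sum_{i=1}^p v_i\ge g. \tag{1}$$

If a real vector $x\ge0$ satisfies $Ax\ge b$ and $x(Q_i)\ge1$ for all $i$, then

$$cx\ \ge\ ub+sx\ \ge\ ub+\sum_i v_i\ \ge\ z_U. \tag{2}$$

This gives Balas's Theorem 2.1: every solution of (P) with $cx<z_U$ satisfies

$$\bigvee_{i=1}^p\,(x_j=0,\ j\in Q_i). \tag{3}$$

We say that the $i$-th term *excludes* a set $S$ if $Q_i\cap S\ne\emptyset$. No solution whose support contains $S$ can then satisfy that term. The construction in [3] starts from one set $S$ with

$$s(S)\ge g \tag{4}$$

and produces a disjunction all of whose terms exclude $S$. For (SC) with $u=0$, every non-improving cover satisfies (4).

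**Theorem 2.1.** *Let $S_1,\dots,S_T$, $T\ge1$, satisfy (4), and let $w_1,\dots,w_T$ be positive weights. There is a conditional bound with $p\le n$ in which each $Q=Q_i$ satisfies*

$$\sum_{t:\,S_t\cap Q=\emptyset}w_t\ <\ \sum_{t=1}^T w_t\,\frac{g}{g+s(S_t)}. \tag{5}$$

*In particular, with equal weights every term excludes more than half of the sets. For rational data, the conditional bound can be found in deterministic polynomial time.*

The case $T=1$ is the guarantee of [3]. For $T=2$, every term excludes both sets. The proof uses two lemmas.

**Lemma 2.2.** *Let $\mathcal Q$ be a family of nonempty subsets of $N$. Suppose that for every real $x\ge0$ with $sx<g$, some $Q\in\mathcal Q$ has $x(Q)<1$. Then there is a conditional bound with $p\le n$ and all $Q_i\in\mathcal Q$.*

*Proof.* The linear program

$$\min\{sx\mid x(Q)\ge1\ (Q\in\mathcal Q),\ x\ge0\} \tag{6}$$

is feasible, and by hypothesis its value is at least $g$. Its dual has $n$ constraints. A basic optimal dual solution therefore has at most $n$ positive components, and these satisfy (1). Q.E.D.

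**Lemma 2.3.** *Under the hypotheses of Theorem 2.1, let $x\ge0$ and $sx<g$. Then some $Q\subseteq N$ satisfies $x(Q)<1$ and (5). For rational data it can be found in polynomial time.*

*Proof.* We regard $x_j$ as the price of column $j$, and buy columns one at a time from a budget of 1. Put $\gamma=(sx+g)/2$, and for each $t$ define

$$y_t=\sum_{j\in S_t}s_jx_j,\qquad \alpha_t=\gamma-y_t .$$

Since $\gamma>sx$,

$$\alpha_t>\sum_{j\notin S_t}s_jx_j\ge0. \tag{7}$$

For a remaining budget $\beta>0$, let

$$f_t(\beta)=\sum_{j\in S_t}s_j\max\{\beta-x_j,0\},\qquad \varphi_t(\beta)=\frac{\alpha_t}{\alpha_t+f_t(\beta)} .$$

For a set $Q$ with $x(Q)<1$, define the potential

$$\Phi(Q)=\sum_{t:\,S_t\cap Q=\emptyset}w_t\,\varphi_t\bigl(1-x(Q)\bigr).$$

We first bound $\Phi(\emptyset)$. Since $s(S_t)\ge g>\gamma>y_t\ge0$,

$$\frac{f_t(1)}{\alpha_t}\ \ge\ \frac{s(S_t)-y_t}{\gamma-y_t}\ \ge\ \frac{s(S_t)}{\gamma}\ >\ \frac{s(S_t)}{g}.$$

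Hence $\Phi(\emptyset)$ is smaller than the right side of (5).

Now suppose $Q$ has been bought and $\beta=1-x(Q)>0$. Let

$$J=\{j\notin Q\mid x_j<\beta\},\qquad U=\{t\mid S_t\cap Q=\emptyset\},$$

and for $t\in U$ put $r_t=s(S_t\cap J)$. Consider the effect on the $t$-th summand of $\Phi$ of buying $j\in J$.

If $j\in S_t$, the summand disappears. If $j\notin S_t$, its argument drops from $\beta$ to $\beta-x_j$. Only the columns of $S_t\cap J$ contribute to $f_t$ at arguments up to $\beta$, so

$$0\le f_t(\beta)-f_t(\beta-x_j)\le r_tx_j.$$

Therefore

$$\varphi_t(\beta-x_j)-\varphi_t(\beta)
=\varphi_t(\beta)\,\frac{f_t(\beta)-f_t(\beta-x_j)}{\alpha_t+f_t(\beta-x_j)}
\le\varphi_t(\beta)\,\frac{r_tx_j}{\alpha_t}.$$

Multiplying by $s_j$ and summing over both cases gives

$$\sum_{j\in J}s_j\bigl[\Phi(Q\cup\{j\})-\Phi(Q)\bigr]
\ \le\ \sum_{t\in U}w_t\,\varphi_t(\beta)\,r_t\Bigl(-1+\frac1{\alpha_t}\sum_{j\notin S_t}s_jx_j\Bigr).$$

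By (7), the right side is negative if $r_t>0$ for some $t\in U$. In that case some $j\in J$ decreases $\Phi$, and we buy it. The remaining budget stays positive.

After at most $n$ purchases, $r_t=0$ for all $t\in U$. Then $f_t(\beta)=0$ and $\varphi_t(\beta)=1$ for these $t$, so $\Phi(Q)$ equals the left side of (5). Since $\Phi(Q)\le\Phi(\emptyset)$, (5) follows. The procedure makes $O(n^2)$ evaluations of $\Phi$. Q.E.D.

*Proof of Theorem 2.1.* Let $\mathcal Q$ be the family of all sets satisfying (5). The empty set is not among them. Lemmas 2.2 and 2.3 give the conditional bound. By (4), the right side of (5) is at most half the total weight.

For the construction, scale $s$ and $g$ to integers. The system

$$0\le x\le e,\qquad sx\le g-1/n!,\qquad x(Q)\ge1\quad(Q\in\mathcal Q)$$

is infeasible, and Lemma 2.3 supplies a polynomial separation routine for it. The ellipsoid method [12, Chapter 6] then finds, in polynomial time, a subfamily $\mathcal Q'$ of polynomial size for which the system is already infeasible.

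With $\mathcal Q'$ in place of $\mathcal Q$, program (6) attains its minimum in the unit cube, so its value exceeds $g-1/n!$. By Cramer's rule this value is a fraction with denominator at most $n!$. It is therefore at least $g$, and a basic optimal dual solution gives the required $Q_i$ and $v_i$. Q.E.D.

**Example 1.** Let $s=(3,3,2,2,2)$, $g=6$, $S_1=\{1,2\}$ and $S_2=\{3,4,5\}$. The sets

$$\{1,3\},\quad\{1,4\},\quad\{2,4\},\quad\{2,5\}$$

with $v=(2,1,1,2)$ satisfy (1), and each meets both $S_1$ and $S_2$. The procedure in [3, section 2] takes as multipliers the reduced costs of a single set. With $v=(3,3)$, no term can meet $S_2$. With $v=(2,2,2)$, at most two of the three terms can meet $S_1$.

## 3. Rounds of Cuts From Conditional Bounds

We return to (SC), with $z_U>0$. A set $W$, and the inequality $x(W)\ge1$, are *valid* if every improving cover meets $W$. Thus $\emptyset$ is valid exactly when no cover improves on $z_U$.

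Given a conditional bound, choose for each $i$ a row $h(i)$ of the current problem that meets $Q_i$. Theorem 3.1 of [3] states that

$$x(W)\ge1,\qquad W=\bigcup_{i=1}^p\bigl(N_{h(i)}\setminus Q_i\bigr), \tag{8}$$

is valid. This cut may then be used as a new row.

The original rows have *rank* 0. The rank of (8) is one more than the largest rank among the rows $h(i)$ and the rows on which $u$ is positive. Thus $R$ rounds produce the cuts of rank at most $R$. Put

$$D(0)=0,\qquad D(R)=1+n+\dots+n^{R-1}.$$

Call $Z\subseteq N$ *$R$-derivable* if it contains an original row, or the support of a cut of rank at most $R$ that is obtained with at most $D(R)$ cuts in all.

Throughout this section we take $u=0$, so that $s=c$ and $g=z_U$. Prime covers are always those of the original problem.

**Lemma 3.1.** *If $Q_1,\dots,Q_p$, $p\le n$, belong to a conditional bound and every $Z\cup Q_i$ is $R$-derivable, then $Z$ is $(R+1)$-derivable.*

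*Proof.* Derive a row $N_{h(i)}\subseteq Z\cup Q_i$ for each $i$. If one of these rows lies in $Z$, we are done. Otherwise each meets its $Q_i$, and the support of (8) lies in $Z$. At most $1+nD(R)=D(R+1)$ cuts have been used. Q.E.D.

**Lemma 3.2.** *Let $\mathcal S$ be a family of sets, each of cost at least $z_U$. Suppose that every $Z\supseteq W$ which meets all members of $\mathcal S$ is $R_0$-derivable. Then $W$ is $R$-derivable for*

$$R=R_0+\lfloor\log_2(|\mathcal S|+1)\rfloor.$$

*Proof.* We use induction on $|\mathcal S|$. The case $\mathcal S=\emptyset$ is the hypothesis.

Otherwise, apply Theorem 2.1 with equal weights, and let $\mathcal S_i$ consist of the members disjoint from $Q_i$. Then $2|\mathcal S_i|\le|\mathcal S|-1$, that is,

$$|\mathcal S_i|+1\le(|\mathcal S|+1)/2.$$

The pair $W\cup Q_i$, $\mathcal S_i$ satisfies the hypothesis of the lemma. Hence $W\cup Q_i$ is $(R-1)$-derivable, and Lemma 3.1 applies. Q.E.D.

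Let $\pi(W)$ be the number of prime covers disjoint from $W$, and let $\pi=\pi(\emptyset)$.

**Theorem 3.3.** *Every valid set $W$ is $R$-derivable for $R=\lfloor\log_2(\pi(W)+1)\rfloor$. In particular, if $z_U$ is the optimal value, the inequality $0\ge1$ can be derived in $R=\lfloor\log_2(\pi+1)\rfloor$ rounds with at most $D(R)$ cuts.*

*Proof.* Let $\mathcal S$ consist of the prime covers disjoint from $W$. Since $W$ is valid, they all cost at least $z_U$. If $Z\supseteq W$ meets all of them, then $N\setminus Z$ is not a cover, so $Z$ contains an original row. Apply Lemma 3.2 with $R_0=0$. Q.E.D.

Theorem 4.3 of [3] cuts off a single prime cover. Theorem 3.3 shows that one cut suffices for any valid inequality violated by at most two prime covers, and gives a bound for every larger number.

**Corollary 3.3.1.** *At most $m\log_2(n+1)$ rounds are needed for any valid set. If $c=e$ and $z_U=k$ is an integer, $\log_2\bigl(\binom nk+1\bigr)$ rounds suffice.*

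*Proof.* A prime cover is nonempty and has at most $m$ columns, so $\pi+1\le(n+1)^m$. For unit costs, apply Lemma 3.2 to the $k$-subsets of $N\setminus W$. If $Z\supseteq W$ meets all of them, then $|N\setminus Z|<k$. As $W$ is valid, $N\setminus Z$ is not a cover, so we may take $R_0=0$. Q.E.D.

**Corollary 3.3.2.** *If $z'$ is less than the optimal value of (SC), then*

$$P=\{x\in[0,1]^n\mid Ax\ge e,\ cx\le z'\}$$

*has Chvátal–Gomory rank at most $\lfloor\log_2(\pi+1)\rfloor-1$.*

*Proof.* Let $z_U$ be the optimal value. Suppose the rows used in (8) hold on the $\ell$-th closure $P^{(\ell)}$. A point of $P^{(\ell)}$ with $x(W)=0$ would have $x(Q_i)\ge1$ for all $i$, which contradicts (2). Rounding therefore gives $x(W)\ge1$ on $P^{(\ell+1)}$. If $W=\emptyset$, the same argument shows that $P^{(\ell)}$ is already empty. Now use Theorem 3.3 and induction on the rank. Q.E.D.

The next theorem discounts covers that are far from optimal.

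**Theorem 3.4.** *Let $W$ be valid.*

*(a) Suppose $\rho$ bounds the ratio of the integer optimum to the linear programming optimum in every feasible problem obtained from (SC) by deleting columns. Let $\pi'$ be the number of prime covers disjoint from $W$ that cost less than $\rho z_U$. Then $W$ is $\bigl(1+\lfloor\log_2(\pi'+1)\rfloor\bigr)$-derivable.*

*(b) Suppose $\lambda\ge0$ satisfies*

$$\sum_S \exp\bigl(-\lambda\,c(S)/z_U\bigr)\le1,$$

*where $S$ runs over the prime covers disjoint from $W$. Then $W$ is $\lfloor9\lambda+2\rfloor$-derivable.*

By Chvátal's analysis of the greedy heuristic [8], $\rho=1+\ln m$ is always admissible in (a).

*Proof.* (a) Let $Z\supseteq W$ meet these $\pi'$ covers and contain no original row. Every cover disjoint from $Z$ costs at least $\rho z_U$. The linear relaxation with $x(Z)=0$ therefore has value at least $z_U$.

Hence Lemma 2.2 applies to the sets $N_h\setminus Z$, and $Z$ is 1-derivable by Lemma 3.1. Apply Lemma 3.2 with $R_0=1$.

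(b) Write $\sigma(S)=c(S)/z_U$, and call a prime cover *heavy* if $\sigma(S)\ge3$. At most $\exp(3\lambda)$ prime covers disjoint from $W$ are not heavy. Put

$$R_0=\lfloor\log_2(\exp(3\lambda)+1)\rfloor,\qquad
\Psi_i(Z)=\sum_{S\text{ heavy},\ S\cap Z=\emptyset}\exp\bigl(-i\sigma(S)/4\bigr).$$

We show by induction on $i$ that every $Z\supseteq W$ with $\Psi_i(Z)<1$ is $(R_0+i)$-derivable. If $Z$ meets all heavy covers, as it must when $i=0$, this follows from Theorem 3.3.

Otherwise, take any $x\ge0$ with $cx<z_U$. Form $Q$ by including each column $j$ independently with probability $1-\exp(-c_j/(2z_U))$. The expectation of $x(Q)$ is less than $1/2$, so $x(Q)<1$ with probability greater than $1/2$. A set $S$ is disjoint from $Q$ with probability $\exp(-\sigma(S)/2)$. Thus

$$\mathbb E\,\Psi_{i-1}(Z\cup Q)\le \exp(-3/4)\,\Psi_i(Z)<\tfrac12\Psi_i(Z).$$

By Markov's inequality, some $Q$ satisfies both $x(Q)<1$ and $\Psi_{i-1}(Z\cup Q)<\Psi_i(Z)$. The latter inequality forces $Q\ne\emptyset$. Apply Lemma 2.2 to the family of sets satisfying it. The induction hypothesis and Lemma 3.1 then complete the step.

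For $i=\lfloor4\lambda\rfloor+1$ we have $\Psi_i(W)<1$, and

$$R_0+i\le 3\lambda/\ln2+4\lambda+2\le9\lambda+2.$$

Q.E.D.

**Remark 3.1.** Let $z_U$ be the optimal value and $K\ge1$. Suppose at most $K^a$ prime covers cost $az_U$ or less, for every positive integer $a$. Then $\lambda=\ln(2K^2)$ is admissible in (b), because

$$\sum_{a\ge1}K^{a+1}\exp(-\lambda a)\le\sum_{a\ge1}2^{-a}=1.$$

So $O(1+\log K)$ rounds prove optimality, even if $\pi$ is exponential.

For instance, let the rows be the spanning trees of a connected graph on $\nu\ge2$ vertices. The prime covers are its minimal edge cuts, and at most $\nu^{2a}$ cuts are within a factor $a$ of the minimum [13]. Here $O(\log\nu)$ rounds suffice.

## 4. Sharpness of the Bounds

We prove the main lower bounds for a larger class of cuts. Let the costs be integers and let $z$ be the optimal value. A *clause* is an inequality

$$\sum_{j\in F_0}x_j+\sum_{j\in F_1}(1-x_j)\ge1,\qquad F_0\cap F_1=\emptyset,$$

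whose summands are its *literals*. It is *LP-certified* by a collection of rows and earlier clauses if no $x\in[0,1]^n$ satisfies that collection together with

$$cx\le z-1,\qquad x_j=0\ (j\in F_0),\qquad x_j=1\ (j\in F_1).$$

Its rank is one more than the largest rank in the collection, or 1 if the collection is empty. A *refutation* is a sequence of LP-certified clauses ending with the empty clause $0\ge1$.

Every cut (8) with $z_U\ge z$ is LP-certified: if $x(W)=0$, then $x(Q_i)\ge x(N_{h(i)})\ge1$, and (2) applies. The class also includes reduced cost fixings and the conflict clauses read off from infeasible linear relaxations.

For $r\ge d\ge2$, define the unit cost problem $I(d,r)$ as follows. Its columns are $r$ copies of each nonzero vector of $\mathbb F_2^d$, so $n=r(2^d-1)$. Its rows are all sets of $d$ columns whose vectors form a basis. For $r=1$, this construction would give the blocker of a standard integrality gap example [17, Chapter 13].

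A set is a cover exactly when the columns outside it lie in a hyperplane. The prime covers are therefore the complements of hyperplanes. There are $\pi=2^d-1$ of them, each of cost

$$z=r2^{d-1}=(n+r)/2.$$

**Theorem 4.1.** *For $I(d,r)$ with $z_U=z$, the following hold.*

*(a) Every conditional bound has a term that excludes only $(\pi+1)/2$ prime covers.*

*(b) In every refutation, the empty clause has rank at least $d$.*

*(c) Every refutation contains at least*

$$\frac1{n+2}\left(\frac{r-1}{d\ln n}\right)^d$$

*clauses.*

*Proof.* (a) If all $Q_i$ had at least two columns, $x=e/2$ would satisfy the rows and all inequalities $x(Q_i)\ge1$. Since $cx=n/2<z$, this contradicts (2). Hence some $Q_i$ is a single column, and it lies in exactly $2^{d-1}$ prime covers.

(b) We show by induction that a clause of rank at most $i\le d$ has at least $d-i$ literals. The rows have $d$ literals.

Suppose a clause of rank at most $i$, where $i\ge1$, has $\ell\le d-i-1$ literals. Make these literals zero and set all other variables to $1/2$. Every row or clause of rank below $i$ has at least $\ell+2$ literals, so this point satisfies it. The cost is at most

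$$(n+\ell)/2\le(n+r-2)/2=z-1.$$

Thus the clause is not LP-certified, a contradiction.

(c) Let the refutation have $M$ clauses. For each of them, begin by making its literals zero, and then perform unit propagation. That is, whenever a row or earlier clause has one unassigned literal and all others zero, give that literal the value 1. Stop if some row or earlier clause has all its literals zero, or if no further step is possible. Record the rows used, including a violated one. There are at most $n+1$.

If no violation occurs, let $G$ be the set of variables assigned the value 1, and set the unassigned variables to $1/2$. This point satisfies all rows and earlier clauses, and costs at most $(n+|G|)/2$. Since the clause is LP-certified, the cost exceeds $z-1$. Hence $|G|\ge r-1$, and we record $G$ as well.

We claim that every 0-1 vector violates a recorded row or is identically 1 on a recorded set $G$. Suppose $x$ satisfies all recorded rows, and consider the first clause that it violates. Such a clause exists because the last one is empty. The vector $x$ agrees with every assignment in the propagation for that clause. That propagation therefore cannot have ended in a violation, and $x$ is 1 on its set $G$. This proves the claim.

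Now set each coordinate of $x$ to zero independently with probability $q$, and to 1 otherwise. The claim gives

$$1\le M\bigl[(n+1)q^d+\exp(-q(r-1))\bigr].$$

Take $q=d\ln n/(r-1)$. If this exceeds 1, assertion (c) is trivial. Otherwise $\exp(-q(r-1))=n^{-d}\le q^d$, so $1\le M(n+2)q^d$. Q.E.D.

Part (a) shows that the fraction one half in Theorem 2.1 cannot be increased. By (b), for every $\pi\ge3$, the worst-case number of rounds over problems with at most $\pi$ prime covers is exactly $\lfloor\log_2(\pi+1)\rfloor$.

For fixed $d$, part (c) requires $\Omega(n^{d-1}/\ln^d n)$ clauses, while Theorem 3.3 uses $O(n^{d-1})$ cuts. If $\pi\to\infty$ and $\pi=n^{o(1)}$, both bounds are $n^{(1+o(1))\log_2\pi}$. Note that $I(d,r)$ has on the order of $n^d$ rows for fixed $d$.

For the cuts (8), the bound on rounds can also be tight up to a constant when $\pi$ is exponential.

**Theorem 4.2.** *For $2\le k\le n/2$, the worst-case number of rounds of cuts (8) needed to derive $0\ge1$ is $\Theta(k\log(n/k))$, over unit cost problems with $n$ columns and optimal value $z_U=k$.*

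*Proof.* The upper bound follows from Corollary 3.3.1. For the lower bound, let the rows be all $(n-k+1)$-subsets of $N$. The optimal value is $k$.

Suppose each current row omits at most $a$ columns, and a new cut $W$ omits $a'>a$. The vector equal to 0 on $W$ and to $1/(a'-a)$ elsewhere satisfies every current row. By (2), its cost $a'/(a'-a)$ is at least $k$. Thus $a'\le ak/(k-1)$.

Initially $a=k-1$, and the empty cut omits $n$ columns. Since $\ln(k/(k-1))\le1/(k-1)$, at least $(k-1)\ln(n/(k-1))$ rounds are needed. Q.E.D.

Ordinary branch and bound has no guarantee comparable to Theorem 3.3.

**Example 2.** Take $k\ge3$ disjoint blocks of $2k$ unit cost columns, so $n=2k^2$. The rows are all sets consisting of one column from each of $k-1$ distinct blocks. The prime covers are the unions of two blocks, so $\pi=\binom k2<n$ and $z=4k$. Theorem 3.3 proves optimality with $n^{O(\log n)}$ cuts.

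Consider instead branching on variables, with linear programming bounds and no cuts or other fixings. At a node with at most $k-3$ fixed variables, three blocks contain no variable fixed at zero. Set the free variables to $1/2$ in these blocks and to 0 elsewhere. Every row is satisfied, and the cost is at most $3k+(k-3)\le z-1$. No such node can be pruned, so the tree has at least $2^{k-2}=2^{\Omega(\sqrt n)}$ leaves.

## 5. Algorithm

The prime covers need not be known in advance. We keep a pool $\mathcal S$ of those found so far, and let $z_U$ be the least cost in the pool. The following procedure either returns a row or cut with support in $Z$, or enlarges the pool.

**DERIVE($Z$)**

*Step 0.* If an original row is contained in $Z$, return it.

*Step 1.* Let $\mathcal S_Z$ consist of the members of $\mathcal S$ disjoint from $Z$. If $\mathcal S_Z\ne\emptyset$, go to 2. Otherwise remove redundant columns from $N\setminus Z$ until a prime cover remains. Add it to $\mathcal S$, update $z_U$, and abandon all pending calls.

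*Step 2.* Apply Theorem 2.1 to $\mathcal S_Z$, with $u=0$ and equal weights, to obtain $Q_1,\dots,Q_p$. For each $i$, let $N_{h(i)}$ be the set returned by DERIVE($Z\cup Q_i$).

*Step 3.* If some $N_{h(i)}$ lies in $Z$, return it. Otherwise generate and return the cut (8).

The algorithm starts with one prime cover in the pool. A *pass* is a call of DERIVE($\emptyset$), and passes are repeated until one returns the empty cut.

**Theorem 5.1.** *Let $R=\lfloor\log_2(\pi+1)\rfloor$. The algorithm stops with an optimal cover in its pool after at most $\pi$ passes. Each pass generates at most $D(R)$ cuts, of rank at most $R$, and the cuts of the last pass alone prove optimality. For rational costs, the total time is $D(R)$ times a polynomial in $\pi$ and the input length.*

*Proof.* When Step 1 enlarges the pool, $N\setminus Z$ is a cover by Step 0. The prime cover extracted from it is disjoint from $Z$, and is therefore new. Every pass except the last adds such a cover, so there are at most $\pi$ passes.

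Within a pass, each recursive call reduces $|\mathcal S_Z|+1$ by a factor of at least two. Calls that reach Step 2 thus occur on at most $R$ levels, and each has at most $n$ children. There are at most $D(R)$ such calls, each generating at most one cut. Theorem 2.1 bounds the work per call.

All cuts in a pass are valid for its value of $z_U$. The empty cut therefore shows that the cheapest member of the pool is optimal. Q.E.D.

## 6. Numerical Example

Let the columns be the seven points of the Fano plane, with unit costs, and let the rows be the 28 noncollinear triples. The linear programming bound is $7/3$. The seven prime covers are the complements of lines, so $z_U=4$ and $R=3$. Number the points $1,\dots,7$ in any order. Each conditional bound below consists of four single columns, with $v=(1,1,1,1)$.

*Round 1.* Exactly one prime cover avoids two given points $a,b$. Its four points $j$, with the rows $\{a,b,j\}$, give

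$$x_a+x_b\ge1.$$

Generate this cut for the ten pairs in $\{1,\dots,5\}$.

*Round 2.* Three prime covers avoid a point $a$, and any other point meets two of them. For $a=1,\dots,4$, use the other four points $b\le5$ and the rows $\{a,b\}$. This gives

$$x_a\ge1.$$

*Round 3.* Each of the points $1,\dots,4$ meets four of the seven prime covers. These points, with the rows $\{a\}$, give $0\ge1$.

Optimality is proved with 15 cuts in three rounds. Along the recursion, the number of surviving prime covers is $7,3,1,0$.

Two rounds of cuts (8) cannot suffice. For any $W$, the vector equal to 0 on $W$ and to $1/2$ elsewhere costs less than 4. It satisfies every row with at least $|W|+2$ columns, so by (2) a round can reduce the minimum row size by at most one.
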